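# SUCCESSIVE OVERRELAXATION AND SEMI-ITERATIVE METHODS WITHOUT PROPERTY (A): A WORST-CASE COMPARISON

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper compares successive overrelaxation (SOR) with semi-iterative methods for the equation

$$Au=k,\tag{1}$$

where $A$ is real, symmetric and positive definite but need not have Young's property (A). The unknowns are divided into $p$ groups, or colors, which are relaxed in a fixed cyclic order. We scale $A$ so that its $p$ diagonal blocks are identity matrices, and assume only that its eigenvalues lie in a given interval $[\alpha,\beta]$. Property (A) is the case $p=2$. All rates of convergence are worst-case rates over this class, with no bound on the order of $A$.

For $p=2$ the comparison was made by Varga [19]. Using Young's relation [21] between the Jacobi and SOR eigenvalues, he showed that SOR with the best factor $\omega$ has at least twice the rate of every semi-iterative method built on the Jacobi method, and is no slower than any built on the Gauss–Seidel method. He also showed, by a lemma of Zarantonello, that polynomials gain nothing when one knows only a disk about the origin containing the eigenvalues. We determine what happens between these two extremes.

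The first step is an analogue of Young's relation. It describes exactly the set of SOR eigenvalues in the class, for all $p,\alpha,\beta$ and $0<\omega<2$ (Theorem 1). This set determines the best rate of a semi-iterative method built on SOR. Choosing the coefficients adaptively, as in GMRES or Anderson acceleration, does not improve that rate (Theorem 2).

The remaining results assume that $p\ge3$, that $\beta$ is fixed with $p/(p-1)<\beta\le p$, and that $\alpha$ is small. For fixed $\omega$, the best rate has exact order $\alpha^\gamma$, with an explicit exponent $\frac12<\gamma<1$ (Theorem 3). For $\beta=p$, which places no restriction on the largest eigenvalue, the orders of the rates are as follows.

| Method | $p=2$ (classical) | $p\ge3$ |
|---|---|---|
| Chebyshev method built on Jacobi | $\alpha^{1/2}$ | $\alpha^{1/2}$ |
| Best semi-iterative method built on Gauss–Seidel | $\alpha^{1/2}$ | $\alpha^{p/(p+2)}$ |
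| SOR with the best $\omega$ | $\alpha^{1/2}$ | $O(\alpha)$ |

Thus a third color reverses Varga's ranking. In fact, whatever $\omega\in(0,2)$ is used, every semi-iterative method built on SOR is strictly slower than the Chebyshev method built on Jacobi (Theorem 4). The last section concerns storage. For $1\le\omega<2$, a recurrence with constant coefficients and $m$ stored iterates has convergence factor at least $1-C^m\alpha$ (Theorem 5). In particular, a constant momentum term gains at most a constant factor.

Earlier exact comparisons of this kind assume a cyclic structure [8, 6]; related results for alternating projections are in [7, 22]. For general positive definite matrices, Oswald [14] found the worst-case order of the rate of SOR itself, and Sun and Ye [18] studied that of Gauss–Seidel. The slowness in the last line of the table is therefore a known phenomenon. The numerical range of a product of projections is known to have a corner at $1$ [3], and the complex eigenvalues of cyclic relaxation have been recognized as a difficulty for acceleration [1, 4]. To my knowledge, the best attainable acceleration had not been determined.

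Several tools are borrowed. The use of conformal maps to design and assess semi-iterative methods follows [13, 5]. Averaging over roots of unity is a standard way to treat triangular truncation [12, 2]. In the limiting case $\omega=1$, $\alpha=0$, $\beta=p$, the set in Theorem 1 consists of the $p$th powers of the points of a regular $p$-gon. That set has been identified as the range of the trace of a product of $p$ rank-one projections [15, 20].

The lower bounds concern forward sweeps with one fixed $\omega$, on the whole class. They do not apply to symmetric sweeps [17], or to the subclass of Stieltjes matrices, for which Kahan [11] showed that SOR retains a square-root rate.

**2. The class of matrices and the methods.** Let $p\ge2$ and $0<\alpha<1<\beta$. Denote by $\mathcal A$ the set of real symmetric matrices, of any order, partitioned into blocks $A_{ij}$ $(1\le i,j\le p)$, such that

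$$A_{ii}=I,\qquad \alpha I\le A\le\beta I .$$

Any partitioned positive definite matrix acquires identity diagonal blocks under symmetric scaling by its block diagonal. This replaces the Jacobi and SOR matrices by similar ones and preserves the energy norm $\|x\|_A=(x^*Ax)^{1/2}$. Both block methods and point methods in a multicolor ordering are therefore included.

A positive semidefinite matrix with $p\times p$ blocks is at most $p$ times its block diagonal. Applying this to $A-\alpha I$ gives

$$A\le\bar\beta I,\qquad \bar\beta=\min\{\beta,\ p-(p-1)\alpha\}.$$

Applying it to $\beta I-A$ gives $A\ge(p-(p-1)\beta)I$. Hence, if $\beta<p/(p-1)$, the class remains well conditioned as $\alpha\to0$.

Write $A=I-E-E^T$, with $E$ strictly block lower triangular. For $0<\omega<2$, the SOR method is

$$u_{n+1}=L_\omega u_n+g,\qquad L_\omega=(I-\omega E)^{-1}\big((1-\omega)I+\omega E^T\big),\tag{2}$$

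where $g=\omega(I-\omega E)^{-1}k$. It is classical that $\|L_\omega\|_A<1$. The Gauss–Seidel method is the case $\omega=1$.

Let $S_n$ be the set of real polynomials $q$ of degree at most $n$ with $q(1)=1$. A semi-iterative method built on (2) forms an affine combination of $u_0,\dots,u_n$. Its error is $q(L_\omega)e_0$, where $q\in S_n$ and $e_0$ is the initial error. The best guaranteed error reduction and the best rate are

$$\mathcal E_n=\inf_{q\in S_n}\ \sup_{A\in\mathcal A}\|q(L_\omega)\|_A,\qquad R(\omega)=-\lim_{n\to\infty}\frac1n\log\mathcal E_n .$$

The limit exists because $\mathcal E_n$ is submultiplicative. For comparison, the Chebyshev method for the interval $[\alpha,\bar\beta]$, built on the Jacobi matrix $I-A$, has the rate

$$R_J=2\operatorname{artanh}\,(\alpha/\bar\beta)^{1/2}.\tag{3}$$

We use two facts from potential theory [16, Ch. 5]. Let $K$ be a continuum of diameter $d>0$, and let $G$ be the Green's function of its exterior with pole at infinity, extended by zero. Then every polynomial $q$ of degree at most $n$ satisfies

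$$|q(\lambda)|\le e^{nG(\lambda)}\max_K|q|,\qquad\text{and}\qquad e^{G(\lambda)}\le\frac4d\max_{\lambda'\in K}|\lambda-\lambda'| .\tag{4}$$

The first is the Bernstein–Walsh inequality. The second holds because $K$ has capacity at least $d/4$.

**3. The eigenvalues of $L_\omega$.** Put $\zeta=e^{2\pi i/p}$. Call a vector $a=(a_0,\dots,a_{p-1})$ *admissible* if $\alpha\le a_k\le\beta$ for all $k$ and $\sum a_k=p$. Define

$$c_m=\frac1p\sum_{k=0}^{p-1}a_k\zeta^{km},\qquad P_a(z)=z^p+\omega\sum_{m=1}^{p-1}c_mz^m+\omega-1,\tag{5}$$

and let

$$\Omega=\{z^p:\ P_a(z)=0\text{ for some admissible }a\}.$$

This set is compact. Replacing $a_k$ by $a_{-k}$, with indices modulo $p$, shows that it is symmetric about the real axis. A cyclic shift of $a$ multiplies the zeros of $P_a$ by a power of $\zeta$, so any $p$th root of $\lambda$ may be used to test whether $\lambda\in\Omega$.

Let $A\in\mathcal A$ and $\lambda=z^p\ne0$. Set

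$$Q=(I-\omega E)(\lambda I-L_\omega)=(\lambda+\omega-1)I-\omega(\lambda E+E^T),$$

and $\Delta(z)=\operatorname{diag}(zI,z^2I,\dots,z^pI)$. For $i\ne j$, the $(i,j)$ block of $\Delta(z)^{-1}Q\Delta(z)$ is $\omega z^mA_{ij}$, where $1\le m\le p-1$ and $m\equiv j-i \pmod p$.

The matrices $A_k=\Delta(\zeta)^kA\Delta(\zeta)^{-k}$ are unitarily similar to $A$. The average $p^{-1}\sum_k\zeta^{km}A_k$ retains exactly those blocks of $A$ for which $j-i\equiv m$; for $m=0$ it equals $I$. Hence, for every complex unit vector $y$, the numbers $a_k=y^*A_ky$ form an admissible vector, and

$$y^*\Delta(z)^{-1}Q\Delta(z)\,y=P_a(z).\tag{6}$$

If $\lambda$ is an eigenvalue of $L_\omega$, we may choose $y$ to make the left side vanish, so $\lambda\in\Omega$. Since $\det L_\omega$ is a power of $1-\omega$, zero is an eigenvalue exactly when $\omega=1$, which is exactly when $0\in\Omega$.

Conversely, let $a$ be admissible. The $p\times p$ circulant with entries $c_{j-i}$ is Hermitian, has unit diagonal, and has eigenvalues $a_0,\dots,a_{p-1}$. For this matrix, $\Delta(z)^{-1}Q\Delta(z)$ has all row sums equal to $P_a(z)$. So if $P_a(z)=0$ and $z\ne0$, then $(z,z^2,\dots,z^p)^T$ is an eigenvector of its SOR matrix, with eigenvalue $z^p$.

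Identifying $\mathbb C^p$ with $\mathbb R^{2p}$ turns the circulant into a member of $\mathcal A$ with two unknowns of each color. Thus, for each $\lambda\in\Omega$, including $\lambda=0$ when $\omega=1$, there are a matrix $A\in\mathcal A$ of order $2p$ and a real vector $x\neq0$ such that

$$\|q(L_\omega)x\|_A=|q(\lambda)|\,\|x\|_A\quad\text{for every real polynomial }q.\tag{7}$$

In particular, $\Omega$ lies in the open unit disk.

Identity (6) also bounds the resolvent. Suppose $0<|\lambda|\le2$ and $d=\operatorname{dist}(\lambda,\Omega)>0$. Each zero $z'$ of $P_a$ satisfies $d\le|z^p-z'^p|\le2p|z-z'|$, so $|P_a(z)|\ge(d/2p)^p$. By (6), the inverse of $\Delta(z)^{-1}Q\Delta(z)$ has Euclidean norm at most $(2p/d)^p$. The condition number of $\Delta(z)$ is at most $\max(|\lambda|,|\lambda|^{-1})$. Every block of $A$ has norm at most $1$, so $\|I-\omega E\|\le2p$. Passing to the energy norm, we obtain

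**Theorem 1.** *Let $p\ge2$, $0<\alpha<1<\beta$ and $0<\omega<2$. A complex number is an eigenvalue of $L_\omega$ for some $A\in\mathcal A$ if and only if it belongs to $\Omega$. For every $A\in\mathcal A$ and every $\lambda\notin\Omega$ with $0<|\lambda|\le2$,*

$$\|(\lambda I-L_\omega)^{-1}\|_A\le(\beta/\alpha)^{1/2}(2p)^{p+1}\,\frac{\max(|\lambda|,|\lambda|^{-1})}{\operatorname{dist}(\lambda,\Omega)^{p}}.\tag{8}$$

For $p=2$ the coefficient $c_1$ is real, and $P_a(z)=0$ gives Young's relation $(\lambda+\omega-1)^2=\omega^2c_1^2\lambda$.

**4. Reduction to a polynomial problem.** Put

$$\mu_n=\min_{q\in S_n}\max_{\Omega}|q|.$$

These numbers are submultiplicative, so $\mu_n^{1/n}$ tends to its infimum. By (7), $\mathcal E_n\ge\mu_n$.

In the other direction, let $q\in S_m$ and $\max_\Omega|q|<\eta$. Surround $\Omega$ by a system of contours in $0<|\lambda|<2$ on which $|q|\le\eta$. Cauchy's formula and (8) give $\|q(L_\omega)^j\|_A=O(\eta^j)$, uniformly over $\mathcal A$. Therefore $\lim\mathcal E_n^{1/n}\le\mu_m^{1/m}$ for every $m$, and $\mathcal E_n^{1/n}$ and $\mu_n^{1/n}$ have the same limit.

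To treat adaptive methods we use the argument given for normal matrices in [9, 10]. Let $q^*$ attain $\mu_n$, and regard $|q(\lambda)|^2$ as a function of $q$ on the $n$-dimensional affine space $S_n$. Consider its gradients at $q^*$ for those $\lambda\in\Omega$ with $|q^*(\lambda)|=\mu_n$. Their convex hull contains $0$, since otherwise a separating direction would lower the maximum.

By Carathéodory's theorem, there are then points $\lambda_0,\dots,\lambda_n\in\Omega$ and weights $\pi_i\ge0$ of sum $1$ such that $\sum\pi_i|q(\lambda_i)|^2$ is stationary at $q^*$, with value $\mu_n^2$. This function is convex, so it is at least $\mu_n^2$ throughout $S_n$. Take the direct sum of the corresponding matrices in (7), merging like colors. Let $e_0$ consist of the corresponding vectors, scaled to have energy norms $\pi_i^{1/2}$. We have proved

**Theorem 2.** *Under the assumptions of Theorem 1, $R(\omega)=-\lim n^{-1}\log\mu_n$. For each $n$ there are a matrix $A\in\mathcal A$ of order $2p(n+1)$ and an initial error $e_0\ne0$ such that*

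$$\|q(L_\omega)e_0\|_A\ \ge\ \mu_n\|e_0\|_A\ \ge\ e^{-nR(\omega)}\|e_0\|_A\qquad\text{for all }q\in S_n .$$

Here $q$ may be chosen with full knowledge of $A$ and $e_0$. The bound therefore applies to GMRES preconditioned by an SOR sweep, and to Anderson acceleration of (2).

**5. Polynomials in $L_\omega$ for ill-conditioned matrices.** From now on,

$$p\ge3,\qquad p/(p-1)<\beta\le p.\tag{9}$$

Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $p$ and $\beta$. Primed constants may also depend on $\omega$. Define

$$s(a)=\frac1p\sum_{k=1}^{p-1}a_k\cot\frac{\pi k}{p},\qquad \sigma=\max\Big\{s(a):\ a_0=0,\ \ 0\le a_k\le\beta,\ \ \sum a_k=p\Big\},$$

and let $a^*$ attain the maximum. Equal values $a_1=\dots=a_{p-1}$ give $s=0$, and (9) allows some weight to be moved from $a_{p-1}$ to $a_1$. Hence $\sigma>0$. If $\beta=p$, then $\sigma=\cot(\pi/p)$. Finally put

$$\tau=\frac2\omega-1,\qquad\theta=\arctan\frac\sigma\tau,\qquad\gamma=\frac{\pi}{2(\pi-\theta)} .\tag{10}$$

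The exponent $\gamma$ increases with $\omega$ and lies strictly between $\frac12$ and $1$.

**Theorem 3.** *Assume (9). There is $\alpha_0=\alpha_0(p,\beta)>0$ such that, for $\alpha\le\alpha_0$ and $0<\omega<2$,*

$$c'\alpha^\gamma\le R(\omega)\le C\alpha^\gamma .$$

*More precisely, for all $n$,*

$$\exp(-Cn\alpha^\gamma)\le\mu_n\le\mathcal E_n\le C'\alpha^{-2p-4}\exp(-c'n\alpha^\gamma).\tag{11}$$

*For $\omega=1$ and $\beta=p$, the exponent is $\gamma=p/(p+2)$.*

The proof rests on the shape of $\Omega$ near $\lambda=1$, which we describe first. Introduce

$$w=\frac{1+\lambda}{1-\lambda},\qquad\chi_k(z)=\frac{1+\zeta^kz}{1-\zeta^kz}.$$

The unit disk corresponds to $\operatorname{Re}w>0$, and $\lambda=1,\infty$ correspond to $w=\infty,-1$. For $\lambda=z^p\ne1$, summing a geometric series shows that $P_a(z)=0$ is equivalent to $1/\omega=p^{-1}\sum_k a_k/(1-\zeta^kz)$. Since $p^{-1}\sum_k\chi_k(z)=w$, this is in turn equivalent to

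$$\tau=a_0w+\frac1p\sum_{k=1}^{p-1}(a_k-a_0)\chi_k(z).\tag{12}$$

Note that $\chi_k(1)=i\cot(\pi k/p)$ for $1\le k\le p-1$, and that these numbers have sum zero.

**Lemma 1.** *If $\lambda\in\Omega$, then $0<\operatorname{Re}w\le C'/\alpha$ and $|\operatorname{Im}w|\le\tan\theta\,\operatorname{Re}w+C'$.*

*Proof.* Choose the root $z$ with $|\arg z|\le\pi/p$. For $k\ne0$ we have $|1-\zeta^kz|\ge\sin(\pi/p)$. Hence $|1-z|\le C|1-\lambda|=2C/|w+1|$, and (12) gives

$$a_0w=\tau-is(a)+e,\qquad|e|\le C/|w+1|\le C.$$

This proves the bound on $\operatorname{Re}w$.

By (9), we can raise $a_1,\dots,a_{p-1}$ by a total of $a_0$ without exceeding $\beta$. This changes $s$ by at most $a_0$. Since reversing the indices changes the sign of $s$, it follows that $|s(a)|\le\sigma+a_0$.

If $|e|>\tau/2$, then $|w|\le C'$ and we are done. Otherwise $a_0\operatorname{Re}w\ge\tau/2$, so that $|e|/a_0\le C'$, and

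$$|\operatorname{Im}w|-\frac\sigma\tau\operatorname{Re}w\le1+\Big(1+\frac\sigma\tau\Big)\frac{|e|}{a_0}\le C'.\qquad\blacksquare$$

The next lemma is uniform in $\omega$. Put

$$\ell=(\tau^2+\sigma^2)^{1/2},\qquad v=w/\ell,\qquad r_1=1/(2\alpha).$$

**Lemma 2.** *There are positive constants $t_0$, $h$ and $r_0\ge\max(2h,2/\sigma)$, depending only on $p,\beta$, with the following property. For all sufficiently small $\alpha$ and all $0<\omega<2$, the set $\Omega$ contains a continuous curve $\lambda(t)$, $\alpha\le t\le t_0$, such that:*

(a) *$t/(2\ell)\le|1-\lambda(t)|\le8t/\ell$, and $\lambda(t)$ is an eigenvalue of $L_\omega$ for a matrix in $\mathcal A$ of order $2p$ that does not depend on $\omega$;*

(b) *its image $\Gamma$ in the $v$-plane contains points of every modulus in $[r_0,r_1]$;*

(c) *each component of $\{r_0<|v|<r_1\}\setminus(\Gamma\cup\bar\Gamma)$, where $\bar\Gamma$ is the conjugate curve, lies in the half-plane $\operatorname{Re}v>0$ or outside the closed sector $\Sigma=\{|\arg(v-h)|\le\theta\}$.*

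*Proof.* For $\alpha\le t\le1$, the vector

$$a(t)=(1-t)a^*+t(1,\dots,1)$$

is admissible. Put $u=1/w$, so that $\lambda=(1-u)/(1+u)$, and let $z$ be the $p$th root near $1$. The function $F(u)=p^{-1}\sum_{k\ge1}a_k^*\chi_k(z)$ is holomorphic near $0$, is independent of $\omega$, and has $F(0)=i\sigma$. Equation (12) for $a(t)$ reads

$$u=\frac{t}{\tau-(1-t)F(u)}.\tag{13}$$

Choose $u_0\le\frac12$ and $t_0$ so small that $|(1-t)F(u)-i\sigma|\le\sigma/2$ for $|u|\le u_0$ and $t\le t_0$. The denominator in (13) then has modulus between $\ell/2$ and $3\ell/2$, and $\ell\ge\sigma$. After $t_0$ is decreased, independently of $\omega$, the right side of (13) is a contraction of the disk $|u|\le u_0$. Its fixed point is continuous in $t$ and satisfies $2t/(3\ell)\le|u|\le2t/\ell$. This gives (a), the matrix being the circulant of §3 belonging to $a(t)$.

Substitution in (13) yields $w=(\tau-i\sigma)/t+O(1)$. Since $1/\ell=(\sin\theta)/\sigma$, there is a constant $h$ with

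$$|v(t)-e^{-i\theta}/t|<h\sin\theta.\tag{14}$$

Decrease $t_0$ so that $t_0<\min(1/h,\sigma/2)$, and put $r_0=1/t_0+h$. Then (b) follows from (14) for small $\alpha$.

By (14), $\Gamma$ lies in the open lower half-plane and misses $\Sigma$. It also lies in $\operatorname{Re}v>0$, because $|\lambda(t)|<1$. Suppose a component in (c) met both $\Sigma$ and the closed left half-plane. Adding two circular arcs about the origin, we would obtain a path in the annulus from the positive to the negative real axis that misses $\Gamma\cup\bar\Gamma$. Reflect its upper portions into the lower half-plane. The resulting path misses $\Gamma$, which is impossible because $\Gamma$ joins the two circles within the lower half of the annulus. $\blacksquare$

*Proof of Theorem 3.* We begin with the lower bound in (11). Let $q$ attain $\mu_n$, and put

$$H=\frac1n\log^+\frac{|q(\lambda)|}{\mu_n}.$$

As a function of $v$, this is continuous and subharmonic for $|v|>1/\ell$, including $v=\infty$, and it vanishes on $\Gamma\cup\bar\Gamma$. Its maximum $M(r)$ on $|v|=r$ is therefore nonincreasing for $r\ge r_0$, and

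$$\frac1n\log\frac1{\mu_n}=H(\infty)\le M(r).$$

By Lemma 2(a), for small $\alpha$ the curve $\lambda(t)$ has diameter at least $c/\ell$. Both it and the image of the circle $|v|=r_0$ lie within $C/\ell$ of $\lambda=1$. Hence (4) gives $M(r_0)\le C$.

Let $D$ be a component as in Lemma 2(c). Put $y=v^\gamma$ if $D$ lies in the right half-plane, and $y=(h-v)^\gamma$ otherwise. By (10), in either case $y$ is holomorphic on $D$ and continuous on its closure, with

$$\operatorname{Re}y\ge0,\qquad \tfrac12|v|^\gamma\le|y|\le2|v|^\gamma.$$

With $y_0=2r_0^\gamma$ and $y_1=\frac12r_1^\gamma$, consider the harmonic function

$$M(r_0)\operatorname{Re}\frac{2y_0}{y+y_0}+M(r_1)\operatorname{Re}\frac{2y}{y+y_1}.$$

Both real parts are nonnegative. The first is at least $1$ where $|y|\le y_0$, and the second is at least $1$ where $|y|\ge y_1$. So this function dominates $H$ on the boundary of $D$, and hence in $D$. It follows that

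$$M(r)\le8(r_0/r)^\gamma M(r_0)+8(r/r_1)^\gamma M(r_1)\qquad(r_0<r<r_1).$$

Take $r=r_1/256$. Since $\gamma\ge\frac12$ and $M(r_1)\le M(r)$, the last term is at most $M(r)/2$. Thus $M(r)\le C\alpha^\gamma$, which proves the lower bound.

For the upper bound we construct a method. By Lemma 1, there is $K=K(p,\beta,\omega)\ge1$ such that the trapezoid

$$T=\{w:\ -\tfrac12\le\operatorname{Re}w\le K/\alpha,\ \ |\operatorname{Im}w|\le(\operatorname{Re}w+K)\tan\theta\}$$

contains every point within distance $\frac12$ of the image of $\Omega\cup\{0\}$. Let $G$ be the Green's function of the exterior of $T$, with pole at infinity.

The trapezoid lies in a disk $|w+K|\le d$ with $1\le d\le C'/\alpha$, so $G\ge\log2$ on the circle $|w+K|=2d$. It also lies in the sector $|\arg(w+K)|\le\theta$. In the part of the disk $|w+K|<2d$ outside that sector, the maximum principle gives

$$G(w)\ge\log2\cdot\operatorname{Re}\Big(-\frac{w+K}{2d}\Big)^{\gamma}.$$

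In particular $G(-K-1)\ge c'\alpha^\gamma$. Harnack's inequality in the half-plane $\operatorname{Re}w<-\frac12$ then gives $G(-1)\ge c'\alpha^\gamma$, with a smaller $c'$.

Let $\Phi$ map the unit disk conformally onto the exterior of $T$ in the Riemann sphere, with $\Phi(0)=-1$ and $\Phi(\rho)=\infty$, where $0<\rho<1$. Then $\rho=e^{-G(-1)}$, and $\Phi$ commutes with conjugation. The function $f=(\Phi-1)/(\Phi+1)$ has $f(0)=\infty$ and $f(\rho)=1$. From the choice of $T$ and the identity

$$|\lambda-\lambda'|=\frac{2|w-w'|}{|w+1|\,|w'+1|},$$

the values of $f$ stay at distance at least $c'\alpha^2$ from $\Omega\cup\{0\}$.

Use (8) where $|f|\le2$, and $\|L_\omega\|_A<1$ elsewhere. We find that $(f(\xi)I-L_\omega)^{-1}$ is holomorphic for $|\xi|<1$, with energy norm at most $C'\alpha^{-2p-3}$. Near $\xi=0$, expand

$$\frac1{f(\xi)-\lambda}=\sum_{j\ge1}Q_j(\lambda)\xi^j .$$

Here $Q_j$ is a real polynomial of degree at most $j-1$, and Cauchy's estimate gives $\|Q_j(L_\omega)\|_A\le C'\alpha^{-2p-3}$. The polynomial

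$$q_n(\lambda)=1-(1-\lambda)\sum_{j=1}^n\rho^jQ_j(\lambda)$$

belongs to $S_n$ and does not depend on $A$. Since $f(\rho)=1$,

$$q_n(L_\omega)=(I-L_\omega)\sum_{j>n}\rho^jQ_j(L_\omega).$$

Its norm is at most $C'\alpha^{-2p-3}\rho^n/(1-\rho)$. Since $\rho\le\exp(-c'\alpha^\gamma)$, this proves (11). Finally, $\omega=1$ and $\beta=p$ give $\theta=\pi/2-\pi/p$, and hence $\gamma=p/(p+2)$. $\blacksquare$

For $\beta=p$, the circulants belonging to $a(t)$ are diagonally similar to $tI+(1-t)J$, where $J$ is the matrix of ones. These are the matrices used in [18] to show that Gauss–Seidel can be slow. Here it is their direct sums, over many values of $t$, that limit its acceleration.

**6. Comparison with the Chebyshev method.** By (3), $R_J\ge2(\alpha/p)^{1/2}$. For any fixed $\omega_0>0$, Theorem 3 therefore shows that $R(\omega)<R_J$ for all $\omega\in[\omega_0,2)$, once $\alpha$ is small enough. As $\omega\to0$, however, $(I-L_\omega)/\omega$ tends to $A$, and a finer argument is needed. We show that for small $\omega$, in the variable $x=(1-\lambda)/\omega$, the set $\Omega$ contains a thin lens with vertices near $\alpha$ and $\bar\beta$.

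Let $\alpha\le\frac12$. Consider three admissible vectors: $a(\alpha)$, its reversal $a_k\mapsto a_{-k}$, and the vector with $a_0=\bar\beta$ and all other entries equal. Their pairs $(a_0,s)$ are $(\alpha,\pm(1-\alpha)\sigma)$ and $(\bar\beta,0)$. On their affine hull, $a$ is thus an affine function of $(a_0,s)$ with coefficients $O(1)$. Since $\bar\beta-\alpha\le p(1-\alpha)$, this vector lies in their convex hull, and so is admissible, whenever

$$a_0\ge\alpha,\qquad|s|\le\frac\sigma p(\bar\beta-a_0).\tag{15}$$

Fix $x$ with $\operatorname{Re}x>0$ and $|x|\le p$, and suppose that $\delta=\omega^{-1}\tan(\arg x)$ satisfies $|\delta|\le1$. With $z=(1-\omega x)^{1/p}$, equation (12) becomes

$$1=\frac{a_0}x+\frac\omega2(1-a_0+is+e),$$

where $e$ is an affine function of $(a_0,s)$ with coefficients $O(\omega)$. Put $y=a_0\operatorname{Re}(1/x)$, so that $a_0=y(1+\omega^2\delta^2)\operatorname{Re}x$. The real and imaginary parts of the equation are

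$$y=1-\frac\omega2(1-a_0+\operatorname{Re}e),\qquad s=2\delta y-\operatorname{Im}e .$$

This linear system for $(y,s)$ is an $O(\omega)$ perturbation of $y=1$, $s=2\delta y$. For small $\omega$ it has a solution, and

$$a_0=(1+O(\omega))\operatorname{Re}x,\qquad s=2\delta+O(\omega).\tag{16}$$

Put $\kappa=\sigma/(16p)$. Let $\Lambda$ be the lens bounded by two circular arcs that meet the real axis at angle $\kappa\omega$ at the points

$$x_1=(1+K\omega)\alpha,\qquad x_2=\bar\beta-K\omega .$$

Here $K$ is a constant to be chosen, and $\omega$ is so small that $K\omega\le\frac14$. For $x\in\Lambda$,

$$|\operatorname{Im}x|\le2\kappa\omega\min(\operatorname{Re}x,\ x_2-\operatorname{Re}x),$$

so that $|\delta|\le\min\{1,\,8\kappa(x_2-\operatorname{Re}x)\}$. By (16), with $C$ independent of $K$,

$$|s|\le\frac\sigma p(x_2-\operatorname{Re}x)+C\omega,\qquad\bar\beta-a_0\ge x_2-\operatorname{Re}x+(K-C)\omega,$$

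and $a_0\ge(1-C\omega)(1+K\omega)\alpha$. Choose first $K$ large and then $\omega_0$ small, both depending only on $p,\beta$. Then (15) holds for all $x\in\Lambda$ and $\omega\le\omega_0$. Hence $1-\omega\Lambda\subset\Omega$.

Put $\gamma_1=\pi/(2\pi-2\kappa\omega)$. The function $((x-x_1)/(x-x_2))^{\gamma_1}$ maps the exterior of $\Lambda$ onto the right half-plane and sends $\infty$ to $1$. Evaluating the Green's function at $x=0$, and using (4) and Theorem 2, we get

$$R(\omega)\le2\operatorname{artanh}\,(x_1/x_2)^{\gamma_1}.$$

Since $\frac12+\kappa\omega/(2\pi)\le\gamma_1\le1$,

$$\gamma_1\log\frac{x_2}{x_1}\ \ge\ \frac12\log\frac{\bar\beta}\alpha+\omega\Big(\frac{\kappa}{2\pi}\log\frac{\bar\beta}\alpha-3K\Big).$$

The last bracket is positive for small $\alpha$, independently of $\omega$. Comparison with (3) gives $R(\omega)<R_J$ for $\omega\le\omega_0$ as well. Together with Lemma 2(a) at $t=\alpha$, this establishes

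**Theorem 4.** *Assume (9). There is $\alpha_1=\alpha_1(p,\beta)>0$ such that, for $\alpha\le\alpha_1$,*

$$R(\omega)<R_J\qquad\text{for every }0<\omega<2 .$$

*Moreover, there is a single matrix in $\mathcal A$, of order $2p$, for which the spectral radius of $L_\omega$ is at least $1-8\alpha/\sigma$ for every $0<\omega<2$.*

**7. Recurrences with constant coefficients.** When $p=2$, the Gauss–Seidel eigenvalues are real, and the best asymptotic rate is attained by a three-term recurrence with constant coefficients. We now show that no such recurrence of fixed length attains the best order under (9). Consider

$$u_n=\sum_{j=1}^m\big[b_ju_{n-j}+d_j(L_\omega u_{n-j}+g)\big],\qquad\sum_{j=1}^m(b_j+d_j)=1.\tag{17}$$

The real coefficients may depend on $p,\alpha,\beta,\omega$, but not on $n$ or $A$. Heavy-ball and Nesterov momentum with constant parameters are included in the case $m=2$.

**Theorem 5.** *Assume (9), let $1\le\omega<2$, and let $\alpha\le\alpha_2(p,\beta)$. Suppose that $0<\rho<1$ and that the errors of (17) are $O(\rho^n)$ for each $A\in\mathcal A$ and each choice of starting vectors, with any implied constant. Then*

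$$1-\rho\le C^m\alpha .$$

*Proof.* Put $b(\xi)=\sum b_j\xi^j$ and $d(\xi)=\sum d_j\xi^j$. If $1=b(\xi)+\lambda d(\xi)$ for some $\lambda\in\Omega$, then $\xi^{-n}$ times a corresponding eigenvector solves the error recurrence. So this equation has no solution with $|\xi|<1/\rho$. In particular $d(1)\ne0$. The rational function $f=(1-b)/d$ therefore omits $\Omega$ in that disk, with $f(0)=\infty$ and $f(1)=1$.

Let $y=(1-\rho\xi)/(1+\rho\xi)$, and let $V(y)$ be the value of $v$ corresponding to $\lambda=f(\xi)$. Then $V$ is rational of degree at most $m$ and omits $\Gamma\cup\bar\Gamma$ for $\operatorname{Re}y>0$. Also

$$V(y_*)=\infty\quad\text{at}\quad y_*=\frac{1-\rho}{1+\rho},\qquad |V(1)|=1/\ell\le1/\sigma .$$

We bound the speed at which $|V|$ can fall between these two points. The reasoning resembles Bode's relation between gain and phase: a restriction on the argument limits the slope of the modulus.

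Since $\omega\ge1$, we have $\theta\ge\theta_1=\arctan\sigma$. Choose $r_2\ge2r_0$ with $2\arcsin(2h/r_2)\le\theta_1$, and take $\alpha$ so small that $r_2<r_1/2$. Let

$$Y=\{r\in(y_*,1):\ r_2\le|V(r)|\le r_1/2\}.$$

First, for every $r\in Y$,

$$r|V'(r)/V(r)|\le72.\tag{18}$$

Indeed, by Lemma 2(b) there are $v_1,v_2\in\Gamma$ of moduli $2|V(r)|$ and $|V(r)|/2$. On the disk $|y-r|<r$, the function $\psi=1/(V-v_1)$ omits a continuum joining $1/(v_2-v_1)$ to $\infty$. Schwarz's lemma and Koebe's quarter theorem give

$$r|\psi'(r)|\le4\,|\psi(r)-1/(v_2-v_1)|\le8/|V(r)|.$$

Since $|V(r)-v_1|\le3|V(r)|$, this implies (18).

Next, let $y_j$ run over the finite nonzero zeros and poles of $V$, with multiplicity, and put

$$\epsilon(r)=\sum_j\min\big(r/|y_j|,\ |y_j|/r\big).$$

There are at most $2m$ terms, so $\int_0^\infty\epsilon(r)\,dr/r\le4m$. Let $\epsilon_0=\min(1,\theta_1)/8$, and suppose $r\in Y$ and $\epsilon(r)\le\epsilon_0$. Factoring $V$, we have on $|y|=r$

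$$V(y)=\text{const}\cdot y^{\nu}e^{\varphi(y)},\qquad|\varphi|\le2\epsilon(r),\qquad|y\varphi'|\le2\epsilon(r),$$

with an integer $\nu$.

On this circle, $|V|$ differs from $|V(r)|$ by a factor less than $2$. So the image of its open right half lies in one of the components in Lemma 2(c). By the choice of $r_2$, a continuous argument of $V$ ranges there over an interval of length at most $2\pi-\theta_1$. Hence $|\nu|\pi-4\epsilon_0\le2\pi-\theta_1$, which forces $|\nu|\le1$. Thus $r|V'(r)/V(r)|\le1+2\epsilon(r)$.

Using (18) when $\epsilon(r)>\epsilon_0$, we conclude that

$$r|V'(r)/V(r)|\le1+C\epsilon(r)\qquad\text{throughout }Y.$$

As $r$ goes from $y_*$ to $1$, the modulus $|V(r)|$ passes through the whole interval $[r_2,r_1/2]$. Therefore

$$\log\frac{r_1}{2r_2}\le\int_Y\Big|\frac{V'}V\Big|\,dr\le\log\frac1{y_*}+Cm .$$

Since $r_1=1/(2\alpha)$ and $1-\rho\le2y_*$, the theorem follows. $\blacksquare$

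For fixed $\omega\in[1,2)$, a recurrence (17) can therefore reach the order $\alpha^\gamma$ of Theorem 3 only if $m\ge c'\log(1/\alpha)$ as $\alpha\to0$. The restriction to constant coefficients is essential. In exact arithmetic, any polynomial of $S_n$ can be applied through its real linear and quadratic factors with two auxiliary vectors.
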